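# Approximate Solutions for Divisible Network Capacity Allocation from a Number of Samples Independent of the Network Size

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

In this paper, we determine, up to logarithmic factors, how much demand data is needed to allocate the capacity of a whole flight network near-optimally. We consider networks in which every itinerary uses at most $L$ legs and the highest fare is at most $\kappa$ times the lowest. Capacity is divisible, and the demand of a booking period is seen before it is allocated. Demands are independent across periods and otherwise arbitrary. We give an algorithm that uses

$$
O\!\left(\frac{L\kappa}{\alpha^2}\,\ell^5\Big(\ell+\ln\frac1\gamma\Big)\right),\qquad \ell:=\ln\frac{7L\kappa}{\alpha},
$$

uncensored demand paths. With probability at least $1-\gamma$, it returns a policy whose expected revenue is at least $1-\alpha$ times that of the best policy that knows the distributions.

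This bound does not involve the number of legs, fare products or periods, even through a logarithm. It is also uniform over capacities and demand distributions. We show that it is optimal up to a power of $\ell$ when $L\kappa\ge2$ and $\alpha,\gamma\le1/8$. It extends to indivisible seats once each leg has on the order of $\ell/\alpha^2$ seats. With indivisible seats and unit capacities, we prove that no bound independent of the network size is possible.

For one leg with $M+1$ monotonic fare classes, Lee, Huh and Levi [13] relaxed the fill event conditions of Brumelle and McGill [4] and obtained such a guarantee from $O(\kappa^4M^3\alpha^{-2}\log(M/\gamma))$ paths. The general bounds of Guo et al. [10] for product distributions also grow with the number of periods. Jin et al. [11] removed this dependence for a single item, and Xie, Ma and Xin [18] did so for single-product inventory control, in both cases with additive error.

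For many resources, Ghuge, Singla and Wang [8] showed that one sample suffices when each period consumes only a small fraction of every capacity; see also Teng and Wang [16]. In that regime consumption concentrates, whereas in our model one period may fill a leg. Cetin, Chen and Goldberg [6] allow dependence across periods, but they need a conditional simulator, make a number of calls exponential in the inverse accuracy, and have an additive error proportional to the horizon. We know of no earlier multiplicative guarantee for networks with arbitrary demand distributions whose sample size is free of the network size.

In terms of method, we replace the fill event by a *fill price* for each leg, which is a function of the entire demand path. Its conditional expectations serve as bid prices, as in the martingale characterization of Akan and Ata [1]. We improve the fill prices by subgradient steps, using the exponential surcharges of online routing [2]. As in [6, 19], the iterates are functions that are evaluated recursively when needed.

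Two estimates give the sample bound. The first is a maximal inequality: $n$ samples estimate the conditional expectations of a function at all periods simultaneously, with relative error $O(n^{-1/2})$, however many periods there are. It concerns product-form estimators [12], and its proof uses Cairoli's two-parameter argument [5]. The second shows that the fill prices move little at every time scale, by comparing them with earlier iterates as in [14]. We can therefore estimate differences of iterates, in the spirit of [7, 9], with a polylogarithmic number of new paths per iteration on average.

Seeing a period's demand before allocating it is the sequence of events in the textbook dynamic program [15]. If a period contains a single request, possibly from a group, it involves no foresight. For longer periods it is a real assumption, because our policy uses this information while protection levels do not.

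## 2 The Network Capacity Allocation Problem

A network has legs $e=1,\dots,m$ with capacities $c_e>0$, and products $j=1,\dots,M$. Product $j$ has fare $f_j\in[1,\kappa]$ and uses one unit of each leg in its itinerary $I_j$, where $1\le|I_j|\le L$.

In period $t=1,\dots,T$, a demand vector $D_t=(D_{tj})_j\in\mathbb R_+^M$ arrives. The vectors $D_1,\dots,D_T$ are independent. They need not be identically distributed or have finite means, and the coordinates of one vector may be dependent. A *sample path* is an independent copy of $\mathbf D=(D_1,\dots,D_T)$. The problem in [13] has one leg, one product per period, and fares that rise over time.

A *plan* $u$ consists of Borel functions $u_{tj}(d_1,\dots,d_t)\in[0,d_{tj}]$, defined on all demand paths. Its load factors and expected revenue are

$$
z_e(u)=\frac1{c_e}\sum_t\sum_{j:\,e\in I_j}u_{tj},\qquad W(u)=\mathbb E\sum_{t,j}f_ju_{tj}.
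$$

Let $\mathcal U_b$ be the convex set of plans with $z_e(u)\le b$ for every leg and every path. A *policy* is a member of $\mathcal U_1$. Our benchmark is $W^*=\sup_{u\in\mathcal U_1}W(u)$, which is finite. Randomization cannot improve it, since a randomized policy can be replaced by its mean. We call a policy *$(1-\alpha)$-optimal* if it earns at least $(1-\alpha)W^*$.

A *path function* is a bounded Borel map $\varphi=(\varphi_e)_e$ from demand paths to $\mathbb R^m$. We write

$$
\langle\varphi,\chi\rangle=\sum_ec_e\,\mathbb E[\varphi_e(\mathbf D)\chi_e(\mathbf D)],\qquad\|\varphi\|^2=\langle\varphi,\varphi\rangle .
$$

For objects built from samples, $W$ and $\langle\cdot,\cdot\rangle$ integrate over a fresh path $\mathbf D$ with the samples held fixed. Since fares are at least 1,

$$
\langle z(u),1\rangle\le L\,W(u). \tag{1}
$$

A *fill price* is a nonnegative path function $\lambda$. We use the Lagrangian

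$$
\mathcal L(u,\lambda)=W(u)+\langle\lambda,1-z(u)\rangle .
$$

It is affine in $u$, and $\mathcal L(u,\lambda)\ge W(u)$ whenever $u$ is a policy.

Any plan $u\in\mathcal U_b$ yields a policy $\operatorname{trim}(u)$. This policy goes through the pairs $(t,j)$ in lexicographic order and sells as much of $u_{tj}$ as still fits. Whenever an amount is cut, some leg of $I_j$ is left full, and we charge the cut to that leg. The sales on a leg and the charges to it add up to at most $c_ez_e(u)$, so the charges are at most $c_e(z_e(u)-1)^+$. Hence

$$
W(\operatorname{trim}(u))\ge W(u)-\kappa\langle(z(u)-1)^+,1\rangle. \tag{2}
$$

For $\theta>0$, let $w$ be the fill price $w_e=\kappa\,\mathbf 1\{z_e(u)>1+\theta\}$. Using $\|w\|^2=\kappa\langle w,1\rangle$ and applying (2) to $u/(1+\theta)$, we get

$$
\begin{aligned}
\mathcal L(u,w)+\frac\theta\kappa\|w\|^2&=W(u)-\kappa\langle(z(u)-1-\theta)^+,1\rangle\\
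&\le(1+\theta)\,W\!\Big(\operatorname{trim}\Big(\frac u{1+\theta}\Big)\Big)\le(1+\theta)W^*.
\end{aligned} \tag{3}
$$

## 3 δ-Accurate Bid-Price Policies

We now define a class of policies through approximate conditions on their bid prices, and bound the revenue loss of every member. Fix $\alpha\in(0,1)$ and set

$$
\varepsilon=\frac\alpha{7L},\qquad B=4\ln\frac\kappa\varepsilon=4\ell,\qquad\eta=\frac\varepsilon{8B}.
$$

Let $J=2^H$ be the least power of two that is at least $7\kappa/(\eta\alpha)=392BL\kappa/\alpha^2$, and let $\theta=\kappa/(2\eta J)$. Then $B\ge7$ and $\theta\le\alpha/14$.

A *bid price* $p$ consists of bounded Borel functions $p_{te}(d_1,\dots,d_t)$. Its error relative to a path function $\varphi$ is

$$
\operatorname{err}(p,\varphi)=\|X\|,\qquad X_e=\max_{1\le t\le T}\big|p_{te}-\mathbb E[\varphi_e\mid D_1,\dots,D_t]\big|.
$$

The error is subadditive in the pair $(p,\varphi)$.

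The *response* to $p$ is the following plan, which uses the surcharge $\psi(z)=\varepsilon\exp(z/4)$. Take the pairs $(t,j)$ in lexicographic order. Raise $u_{tj}$ from zero until it reaches $d_{tj}$ or until

$$
f_j\le\sum_{e\in I_j}\Big(p_{te}^++\psi(\text{current load factor of }e\text{ under }u)\Big).
$$

Since $\psi(B)=\kappa$, the response lies in $\mathcal U_B$.

Given bid prices $p^0=0,p^1,\dots,p^{J-1}$, let $u^i$ be the response to $p^i$, and put $z^i=z(u^i)$. Define fill prices, separately on each path and leg, by

$$
\lambda^0=0,\qquad\lambda^{i+1}=\big(\lambda^i+\eta(z^i-1)\big)^+. \tag{4}
$$

The policy generated by these bid prices is

$$
\hat u=\operatorname{trim}\Big(\frac{\bar u}{1+\theta}\Big),\qquad\bar u=\frac1J\sum_{i<J}u^i .
$$

For $i\ge1$, let $b(i)$ be the largest power of two dividing $i$, and let $i^-=i-b(i)$. We call $\hat u$ *δ-accurate* if

$$
\operatorname{err}\big(p^i-p^{i^-},\,\lambda^i-\lambda^{i^-}\big)^2\le\frac{\delta^2}{b(i)}\,\|\lambda^i-\lambda^{i^-}\|^2\qquad(1\le i<J). \tag{5}
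$$

Our first main result is that an inverse polylogarithmic value of $\delta$ is enough.

**Theorem 1.** *If $\delta^2\le1/(20BH^2)$, then every δ-accurate policy is $(1-\alpha)$-optimal.*

We begin by showing that a response competes with all plans that may use twice the capacity.

**Lemma 1.** *Let $u$ be the response to $p$, let $\lambda$ be a fill price, and let $v\in\mathcal U_2$. Then*

$$
\mathcal L(u,\lambda)\ge\mathcal L(v,\lambda)+\frac\varepsilon4\langle z(u),1\rangle-\frac{3\alpha}7W^*-\frac{2B}\varepsilon\operatorname{err}(p,\lambda)^2 .
$$

*Proof.* Fix a path. Let $r_{tj}=f_j-\sum_{e\in I_j}p_{te}^+$, and let $s_{tj}$ be the total surcharge on $I_j$ just after $u_{tj}$ is chosen. If $r_{tj}>s_{tj}$ then $u_{tj}=d_{tj}$, and if $r_{tj}<s_{tj}$ then $u_{tj}=0$. Thus $(r_{tj}-s_{tj})(v_{tj}-u_{tj})\le0$.

Write $z_e=z_e(u)$ and $y_e=z_e(v)\le2$. Since $\psi$ is increasing and $\psi(z)-\varepsilon\ge\varepsilon z/4$,

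$$
\begin{aligned}
\sum_{t,j}r_{tj}(v_{tj}-u_{tj})&\le\sum_ec_e\Big(\psi(z_e)y_e-\int_0^{z_e}\psi\Big)\\
&=\sum_ec_e\big(\varepsilon y_e-(4-y_e)(\psi(z_e)-\varepsilon)\big)\le\sum_ec_e\Big(\varepsilon y_e-\frac\varepsilon2z_e\Big).
\end{aligned}
$$

Let $X$ be as in the definition of $\operatorname{err}(p,\lambda)$. Since $v_{tj}$ depends only on $D_1,\dots,D_t$,

$$
\mathcal L(v,\lambda)-\langle\lambda,1\rangle=\mathbb E\sum_{t,j}\Big(f_j-\sum_{e\in I_j}\mathbb E[\lambda_e\mid D_1,\dots,D_t]\Big)v_{tj}.
$$

This differs from $\mathbb E\sum r_{tj}v_{tj}$ by at most $\langle X,y\rangle$, because taking a positive part does not increase the distance to a nonnegative number. The same holds for $u$. Therefore

$$
\mathcal L(v,\lambda)-\mathcal L(u,\lambda)\le\varepsilon\langle y,1\rangle-\frac\varepsilon2\langle z,1\rangle+\langle X,y\rangle+\langle X,z\rangle .
$$

As $v/2$ is a policy, (1) gives $\langle y,1\rangle\le2LW^*$, and so $\|y\|^2\le4LW^*$. Also $\|z\|^2\le B\langle z,1\rangle$. Young's inequality then gives

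$$
\langle X,y\rangle\le\varepsilon LW^*+\frac1\varepsilon\|X\|^2,\qquad\langle X,z\rangle\le\frac\varepsilon4\langle z,1\rangle+\frac B\varepsilon\|X\|^2 .
$$

Substituting these bounds and $\varepsilon L=\alpha/7$ proves the lemma. ∎

*Proof of Theorem 1.* We bound both the revenue loss and the movement of the fill prices by the total error. Condition (5) then bounds the total error by that movement.

For $0\le i<J$, define the finite nonnegative numbers

$$
G_i=\sup_{v\in\mathcal U_2}\mathcal L(v,\lambda^i)-W^*,\qquad Z_i=\langle z^i,1\rangle,\qquad q_i=\langle z^i-1,\lambda^{i+1}-\lambda^i\rangle,
$$

$$
\xi_i=\frac{3\alpha}7W^*+\frac{2B}\varepsilon\operatorname{err}(p^i,\lambda^i)^2,\qquad R_i=G_i+q_i+\xi_i .
$$

Let $\Xi=\sum_i\xi_i$. Since $\Xi\ge3\alpha JW^*/7$,

$$
J\theta W^*\le\Xi/6,\qquad\kappa W^*=2\eta J\theta W^*\le\eta\,\Xi/3. \tag{6}
$$

*Step 1: one iteration.* Let $w$ be any fill price. The update (4) is a projection, so pointwise

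$$
(\lambda^{i+1}-\lambda^i)(\lambda^{i+1}-w)\le\eta(z^i-1)(\lambda^{i+1}-w).
$$

Combining this with Lemma 1,

$$
\begin{aligned}
\|\lambda^{i+1}-w\|^2-\|\lambda^i-w\|^2&\le2\eta\big[\mathcal L(u^i,w)-\mathcal L(u^i,\lambda^i)+q_i\big]\\
&\le2\eta\Big[\mathcal L(u^i,w)-W^*+\xi_i+q_i-G_i-\frac\varepsilon4Z_i\Big].
\end{aligned} \tag{7}
$$

In particular,

$$
\|\lambda^{i+1}-w\|^2-\|\lambda^i-w\|^2\le2\eta\big[\mathcal L(u^i,w)-W^*+R_i\big]. \tag{8}
$$

To bound $\sum_iq_i$, fix a path and a leg. An iteration with $z^i\ge1$ contributes $\eta(z^i-1)^2\le\eta(B-1)z^i$. An iteration with $z^i<1$ contributes at most the decrease in the fill price. Since $\lambda^0=0$, the total decrease is at most the total increase, which is at most $\eta\sum_iz^i$. Thus

$$
\sum_iq_i\le\eta B\sum_iZ_i=\frac\varepsilon8\sum_iZ_i. \tag{9}
$$

*Step 2: revenue.* Sum (7) over all $i$ with $w=\kappa\mathbf 1\{z(\bar u)>1+\theta\}$. Apply (9), and then (3) with $\theta/\kappa=1/(2\eta J)$. This gives

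$$
JW^*+\sum_i(G_i+q_i)\le J\mathcal L(\bar u,w)+\frac{\|w\|^2}{2\eta}+\Xi\le J(1+\theta)W(\hat u)+\Xi. \tag{10}
$$

As $W(\hat u)\le W^*$, it follows from (6) that

$$
\sum_iR_i\le\frac{13}6\,\Xi. \tag{11}
$$

*Step 3: size of the fill prices.* Let $1\le n\le J$. Take the $w$ of (3) for the plan $n^{-1}\sum_{i<n}u^i$, with $\kappa/(\eta n)$ in place of $\theta$. Summing (8) over $i<n$ gives

$$
\|\lambda^n-w\|^2-\|w\|^2\le2\kappa W^*-2\|w\|^2+2\eta\sum_iR_i .
$$

Since $\|\lambda^n\|^2\le2\|\lambda^n-w\|^2+2\|w\|^2$, inequalities (6) and (11) yield

$$
\|\lambda^n\|^2\le4\kappa W^*+4\eta\sum_iR_i\le10\eta\,\Xi. \tag{12}
$$

*Step 4: movement at each scale.* If $u\in\mathcal U_B$ and $v\in\mathcal U_1$, then $u/B+(1-1/B)v\in\mathcal U_2$. Hence, for $k<J$,

$$
\frac1B\mathcal L(u,\lambda^k)+\Big(1-\frac1B\Big)W(v)\le W^*+G_k .
$$

Taking the supremum over $v$ gives $\mathcal L(u,\lambda^k)-W^*\le BG_k$. So (8) with $w=\lambda^k$ implies

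$$
\|\lambda^n-\lambda^k\|^2\le2\eta\Big[(n-k)BG_k+\sum_{l=k}^{n-1}R_l\Big]\qquad(k\le n\le J). \tag{13}
$$

Fix $b\in\{1,2,4,\dots,J/2\}$. The indices with $b(i)=b$ are $b,3b,5b,\dots$. For such an index $i\ge3b$, let $k$ minimize $G_k$ over $i-2b\le k<i-b$. Then $bG_k\le\sum_{l=i-2b}^{i-1}R_l$. Applying (13) with $n=i$ and with $n=i-b$, we obtain

$$
\|\lambda^i-\lambda^{i-b}\|^2\le8\eta(2B+1)\sum_{l=i-2b}^{i-1}R_l .
$$

These ranges of $l$ are disjoint for different $i$, and the remaining index $i=b$ is covered by (12). By (11) and $B\ge7$,

$$
\sum_{i<J:\,b(i)=b}\|\lambda^i-\lambda^{i^-}\|^2\le\Big(\frac{52}3(2B+1)+10\Big)\eta\,\Xi\le40B\eta\,\Xi=5\varepsilon\,\Xi. \tag{14}
$$

*Step 5: total error.* For $1\le n<J$, the chain $n,n^-,(n^-)^-,\dots$ has at most $H$ positive members and ends at 0. An index $i\ge1$ belongs to this chain exactly when $i\le n<i+b(i)$, so it belongs to $b(i)$ chains.

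Telescope $(p^n,\lambda^n)$ along its chain, and apply subadditivity, the Cauchy–Schwarz inequality and (5). Summing over $n$ and using (14) at each of the $H$ scales gives

$$
\sum_{n<J}\operatorname{err}(p^n,\lambda^n)^2\le H\delta^2\sum_{i=1}^{J-1}\|\lambda^i-\lambda^{i^-}\|^2\le5H^2\delta^2\varepsilon\,\Xi .
$$

Therefore

$$
\Xi\le\frac{3\alpha}7JW^*+10BH^2\delta^2\,\Xi\le\frac{3\alpha}7JW^*+\frac\Xi2,
$$

and so $\Xi\le6\alpha JW^*/7$. Finally, (10) gives

$$
W(\hat u)\ge W^*-\frac\Xi J-\theta W^*\ge\Big(1-\frac{6\alpha}7-\frac\alpha{14}\Big)W^*\ge(1-\alpha)W^*.
$$

∎

## 4 Sampling-based Algorithm for Constructing a δ-Accurate Policy

We first describe how to estimate the conditional expectations of a given path function $\varphi$. Take a group of $n$ sample paths $\mathbf S^1,\dots,\mathbf S^n$. From them form $nT$ resampled paths $\tilde{\mathbf S}^l$, by drawing each $\tilde S^l_t$ independently and uniformly from $S^1_t,\dots,S^n_t$. The group's estimate attaches these futures to the observed history:

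$$
\tilde\varphi_{te}(d_1,\dots,d_t)=\frac1{nT}\sum_{l=1}^{nT}\varphi_e\big(d_1,\dots,d_t,\tilde S^l_{t+1},\dots,\tilde S^l_T\big).
$$

For odd $K$, let $\operatorname{Est}(\varphi;n,K)$ be the pointwise median of the estimates of $K$ independent groups. It is a bid price, and it uses $Kn$ sample paths.

The algorithm takes $\delta^2=1/(20BH^2)$, lets $K$ be the least odd integer with $K\ge32\ln(J/\gamma)$, and sets $n_i=\lceil2592\,b(i)/\delta^2\rceil$. It starts from $p^0=0$. For $i=1,\dots,J-1$, the bid prices $p^0,\dots,p^{i-1}$ already determine $\lambda^0,\dots,\lambda^i$ through (4). Using fresh sample paths, the algorithm sets

$$
p^i:=p^{i^-}+\operatorname{Est}\big(\lambda^i-\lambda^{i^-};\,n_i,K\big).
$$

It outputs the policy $\hat u$ generated by $p^0,\dots,p^{J-1}$.

The accuracy of each iteration does not depend on the number of periods.

**Theorem 2.** *Let $\varphi$ be a fixed path function, let $n\ge4$, and let $K$ be odd. With probability at least $1-\exp(-K/32)$,*

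$$
\operatorname{err}\big(\operatorname{Est}(\varphi;n,K),\varphi\big)^2\le\frac{2592}n\|\varphi\|^2 .
$$

The proof rests on the following maximal inequality. Here $\|\cdot\|_2$ is the ordinary $L^2$ norm over all the randomness, including the samples.

**Lemma 2.** *Let $g$ be a bounded real Borel function of a demand path. Define*

$$
\hat g_t=\frac1{n^{T-t}}\sum_{i_{t+1},\dots,i_T=1}^ng\big(D_1,\dots,D_t,S_{t+1}^{i_{t+1}},\dots,S_T^{i_T}\big).
$$

*Then, for $n\ge2$,*

$$
\Big\|\max_{1\le t\le T}\big|\hat g_t-\mathbb E[g(\mathbf D)\mid D_1,\dots,D_t]\big|\Big\|_2\le\frac4{\sqrt n-1}\,\|g(\mathbf D)\|_2 .
$$

*Proof.* Let $P_t$ integrate out the $t$-th argument under the law of $D_t$. The Hoeffding decomposition is

$$
g=\sum_{A\subseteq\{1,\dots,T\}}g_A,\qquad g_A=\prod_{t\in A}(\mathrm{Id}-P_t)\prod_{t\notin A}P_t\,g .
$$

The term $g_A$ depends only on the arguments in $A$ and has mean zero in each of them. Hence $\sum_A\|g_A(\mathbf D)\|_2^2=\|g(\mathbf D)\|_2^2$, and the conditional expectation at time $t$ is the sum of the terms with $A\subseteq\{1,\dots,t\}$.

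Fix $k\ge1$. For $|A|\ge k$, let $A^+$ consist of the $k$ largest elements of $A$, and let $A^-=A\setminus A^+$. Obtain $U_{A,k}$ from $g_A$ by inserting $D_t$ for each $t\in A^-$ and averaging separately over $S_t^1,\dots,S_t^n$ for each $t\in A^+$. With the convention $\max\emptyset=0$, put

$$
Y_k(s,t)=\sum_{\substack{|A|\ge k\\ \max A^-\le s,\ \min A^+>t}}U_{A,k}\qquad(0\le s,t\le T).
$$

A set $A$ has exactly $k$ elements above $t$ if and only if $\max A^-\le t<\min A^+$. Consequently,

$$
\hat g_t-\mathbb E[g(\mathbf D)\mid D_1,\dots,D_t]=\sum_{k\ge1}Y_k(t,t). \tag{15}
$$

Write $S_t=(S_t^1,\dots,S_t^n)$. Integrating out $D_t$ for some $t\in A^-$, or $S_t$ for some $t\in A^+$, turns $U_{A,k}$ into zero. Thus

$$
\begin{aligned}
Y_k(s,0)&=\mathbb E[Y_k(T,0)\mid D_1,\dots,D_s,\,S_1,\dots,S_T],\\
Y_k(s,t)&=\mathbb E[Y_k(s,0)\mid\mathbf D,\,S_{t+1},\dots,S_T].
\end{aligned}
$$

Let $Y^*=\max_s|Y_k(s,0)|$. By the first identity and Doob's inequality, $\|Y^*\|_2\le2\|Y_k(T,0)\|_2$. By the second,

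$$
|Y_k(t,t)|\le\mathbb E[Y^*\mid\mathbf D,S_{t+1},\dots,S_T].
$$

The right side is a martingale as $t$ decreases, so a second use of Doob's inequality gives

$$
\big\|\max_t|Y_k(t,t)|\big\|_2\le4\|Y_k(T,0)\|_2 .
$$

For fixed $k$, the variables $U_{A,k}$ are orthogonal: given two different sets, integrate out $(D_t,S_t)$ for a period $t$ that lies in only one of them. Each $U_{A,k}$ is in turn an average of $n^k$ terms distributed as $g_A(\mathbf D)$. These terms are orthogonal, since of any two, one contains a sample vector that the other does not. Hence

$$
\|Y_k(T,0)\|_2^2=n^{-k}\sum_{|A|\ge k}\|g_A(\mathbf D)\|_2^2\le n^{-k}\|g(\mathbf D)\|_2^2 .
$$

The lemma follows from (15) and $\sum_{k\ge1}n^{-k/2}=1/(\sqrt n-1)$. ∎

*Proof of Theorem 2.* Consider one group and one leg, and let $g=\varphi_e$. Given $\mathbf D$ and the group's samples, $\tilde\varphi_{te}$ is an average of $nT$ independent terms with mean $\hat g_t$. Unconditionally, each term is distributed as $g(\mathbf D)$. Therefore

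$$
\mathbb E\max_t(\tilde\varphi_{te}-\hat g_t)^2\le\sum_t\mathbb E(\tilde\varphi_{te}-\hat g_t)^2\le\frac{\|g(\mathbf D)\|_2^2}n .
$$

For $n\ge4$, the constant in Lemma 2 is at most $8/\sqrt n$. Adding the two errors and summing over legs with weights $c_e$, we get

$$
\mathbb E\operatorname{err}(\tilde\varphi,\varphi)^2\le\frac{81}{n}\|\varphi\|^2 .
$$

Call a group *good* if its squared error is at most $648\|\varphi\|^2/n$. By Markov's inequality, a group is good with probability at least $7/8$. By Hoeffding's inequality, with probability at least $1-\exp(-K/32)$ fewer than $K/4$ groups fail to be good.

On this event, fix a leg, a path and a period. At least half of the groups have an error at least as large as that of the median, and at least $K/4$ of those groups are good. Let $X$ and $X^{(k)}$ be the maximal errors of the median and of group $k$. Then pointwise

$$
X_e^2\le\frac4K\sum_{k\text{ good}}\big(X_e^{(k)}\big)^2 .
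$$

It follows that $\|X\|^2\le4\cdot648\|\varphi\|^2/n$. ∎

Combining the two theorems gives our principal result.

**Theorem 3.** *Let $\alpha,\gamma\in(0,1)$. Consider any instance of the model of Section 2, so that capacity is divisible, periods are independent, and each period's demand is seen before it is allocated. With probability at least $1-\gamma$, the algorithm outputs a $(1-\alpha)$-optimal policy. The number of uncensored sample paths it uses is*

$$
N(\alpha,\gamma)=K\sum_{i=1}^{J-1}n_i=O\!\left(\frac{L\kappa}{\alpha^2}\,\ell^5\Big(\ell+\ln\frac1\gamma\Big)\right),\qquad\ell=\ln\frac{7L\kappa}\alpha,
$$

*where the implied constant is absolute.*

*Proof.* Condition on the samples and resampling used before iteration $i$. Then $\lambda^i-\lambda^{i^-}$ is a fixed path function. By Theorem 2 and the choice of $n_i$, condition (5) fails at $i$ with probability at most $\exp(-K/32)\le\gamma/J$. So the output is δ-accurate with probability at least $1-\gamma$, and Theorem 1 applies.

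Since $\sum_{i=1}^{J-1}b(i)=HJ/2$, the number of paths is $O(KBH^3J)$. Here $B,H=O(\ell)$, $J=O(L\kappa\ell/\alpha^2)$ and $K=O(\ell+\ln(1/\gamma))$. ∎

The policy is stored as its resampled paths and evaluated recursively. Computing $p^i-p^{i^-}$ along one path requires $\lambda^i$ and $\lambda^{i^-}$ along at most $NT^2$ other paths, and the recursion has depth at most $J$. Running the policy therefore takes $(NT)^{O(J)}\operatorname{poly}(m,M)$ operations, if an exponential or the solution of a monotone scalar equation counts as one operation. This is polynomial in the network size for fixed $L,\kappa,\alpha,\gamma$, but the exponent is far too large for practical use.

## 5 Lower Bounds and Indivisible Seats

We first show that the dependence on each parameter in Theorem 3 is necessary, up to a power of $\ell$.

**Theorem 4.** *Let $L\kappa\ge2$, $\alpha,\gamma\in(0,1/8]$ and $c>0$. There is a two-period network, with all capacities equal to $c$, on which any algorithm that returns a $(1-\alpha)$-optimal policy with probability at least $1-\gamma$ for every demand distribution needs*

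$$
N\ge\frac{L\kappa}{256\,\alpha^2}\ln\frac1{4\gamma}
$$

*sample paths.*

*Proof.* Take $L$ legs. In period 1 there is demand $c$ for a product with fare 1 that uses every leg. Each leg also has a local product with fare $\kappa$. In period 2, with probability $q$ every local product has demand $c$, and otherwise there is no demand.

A policy that sells $xc$ in period 1 earns at most $c\,[x+(1-x)qL\kappa]$, and this value is attainable. Let $q_\pm=(1\pm4\alpha)/(L\kappa)$, so that $q_\pm\le3/4$. In both cases $W^*\le3c/2$. A policy loses at least $2\alpha c>\alpha W^*$ if $x\ge1/2$ under $q_+$, or if $x<1/2$ under $q_-$. The algorithm therefore gives a test between $q_+$ and $q_-$ whose two error probabilities are each at most $\gamma$.

The Kullback–Leibler divergence per sample is at most

$$
\frac{(q_+-q_-)^2}{q_+(1-q_+)}\le\frac{256\,\alpha^2}{L\kappa}.
$$

By the Bretagnolle–Huber inequality [17, Chapter 2], the error probabilities of any test sum to at least $\frac12\exp(-\mathrm{KL})$. Thus $2\gamma\ge\frac12\exp(-256N\alpha^2/(L\kappa))$, which is the claim. ∎

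For $L\ge2$, this construction uses dependence within a period. It works for every $c$, so large capacities do not reduce the need for data. They do allow rounding to whole seats.

**Corollary 1.** *Suppose that demands and capacities are integers, and that $c_e\ge2\alpha^{-2}\ln(L\kappa/\alpha)$ for every leg. With probability at least $1-\gamma$, the $N(\alpha,\gamma)$ paths of Theorem 3 yield a randomized policy that sells only whole seats and has expected revenue at least $(1-3\alpha)W^*$.*

*Proof.* Round each $(1-\alpha)\hat u_{tj}$ to an adjacent integer, independently and without bias, and then trim. The resulting amounts are integers and do not exceed demand.

Fix a path and a leg. Before trimming, the load is a sum $Y=\sum_k\zeta_k$ of independent $\{0,1\}$ variables, some of them constant, with mean $\mu\le(1-\alpha)c_e$. We have

$$
(Y-c_e)^+\le\sum_k\zeta_k\mathbf 1\{Y-\zeta_k\ge c_e\}.
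$$

Independence and the Chernoff bound give

$$
\mathbb E(Y-c_e)^+\le\mu\Pr(Y\ge c_e)\le\mu\exp(-\alpha^2c_e/2)\le\frac{\alpha\mu}{L\kappa}.
$$

By (1) and (2), trimming costs at most $\alpha W^*$ in expectation. On the event of Theorem 3, the expected revenue is thus at least $((1-\alpha)^2-\alpha)W^*\ge(1-3\alpha)W^*$. ∎

Some condition on the capacities is needed, even if the benchmark is only the best integral policy. The next construction uses Reed–Muller codes. The link between such codes and slow convergence of sample averages is due to Briët, Dvir and Gopi [3].

**Theorem 5.** *Fix an integer $s\ge1$ and let $L=2^s+1$. There are two-period networks with unit capacities, unit fares, itineraries of at most $L$ legs and arbitrarily many products $M$, with the following property. Suppose that for every demand distribution, an algorithm returns with probability at least $7/8$ an integral policy earning at least $1-1/(8L)$ times the best integral revenue. Then it needs $\Omega_s((\log M)^s)$ sample paths.*

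*Proof.* Let $h\ge s$. For each $v\in\{0,1\}^h$ there are three legs, named $v$, $(v,0)$ and $(v,1)$. There is also one leg for each $s$-dimensional subcube $Q$. The products have the itineraries

$$
\{v,(v,0)\},\qquad\{v,(v,1)\},\qquad\{Q\}\cup\{(v,y_v):v\in Q\}\quad\text{for }y\in\{0,1\}^Q .
$$

Thus $\log M=\Theta_s(h)$.

The demand distribution is indexed by one bit $\sigma_A$ for each $s$-element set $A\subseteq\{1,\dots,h\}$. In period 1, each two-leg product is requested once. In period 2, a uniformly random $A$ is drawn. The product $(Q,y)$ is then requested once if $Q$ has free coordinates $A$ and $y$ has parity $\sigma_A$.

At most one first-period sale is possible at each $v$. Making a missing sale earns 1 and removes at most one second-period sale. We may therefore assume that one sale is made at every $v$, leaving a leg $(v,x_v)$ free. A second-period sale on $Q$ is then possible exactly when $x$ has parity $\sigma_A$ on $Q$.

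Let $F$ be the fraction of subcubes on which $x$ has the wrong parity, averaged over the policy's own randomization. The policy earns at most

$$
2^h+(1-F)2^{h-s}=(L-F)2^{h-s}.
$$

The choice $x_v=\sum_A\sigma_A\prod_{i\in A}v_i \bmod 2$ has $F=0$. Indeed, on a subcube with free coordinates $A$, the monomial of $A$ sums to 1 and each of the other monomials has an even sum. So the best integral revenue is $L2^{h-s}$, and the relative loss of a policy is at least $F/L$.

Now draw $\sigma$ uniformly, and suppose that $N\le\frac12\binom hs$. Given the samples, at least half of the bits $\sigma_A$ are still uniform, so $\mathbb EF\ge1/4$. Since $F\le1$, we get $\Pr(F>1/8)\ge1/7$. Hence the algorithm fails with probability at least $1/7$ for some $\sigma$. We conclude that $N>\frac12\binom hs$. ∎

## 6 Conclusion and Extensions

For divisible capacity and independent periods whose demand is seen before allocation, the worst-case number of paths needed to learn a near-optimal network policy is $L\kappa\alpha^{-2}\ln(1/\gamma)$, up to powers of $\ell$, in the parameter range of Theorem 4. The network enters only through its longest itinerary and its fare ratio. The upper bound extends to whole seats on sufficiently large legs, and fails for whole seats with unit capacities.

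Three questions remain open. We do not know whether the factors of $\ell$ can be removed. We do not know whether the same sample size suffices for network booking limits that are fixed before a period's demand is seen. Nor do we know whether it can be attained in time polynomial in $1/\alpha$.

The proof of Theorem 1 does not use independence. It therefore applies to any demand model in which conditional expectations can be estimated to the accuracy in (5).
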